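\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{center}
{\huge The Winner's Curse Is the Minimax Price of Ties}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When policies are nearly tied, the largest estimated value is biased upward,
and a lower confidence bound on the best value has to compensate. We determine
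how much of this loss any method can avoid. For every positive definite score
covariance, the optimal worst-case shortfall of a valid bound has the order of
the expected maximum of the score noise plus one standard error. The constants
depend on neither the number of policies nor their correlations, and a
ridge-modified empirical likelihood bound attains this order. Linear relations
among the scores can make the problem polynomially easier. We prove that this
never happens for deterministic treatment rules: for every class of $J$ rules
and every covariate distribution, the possible saving is at most a fixed power
of $\log\log J$. A saving of $\sqrt{\log\log J}$ is known to occur. The first
result comes from randomly thinning a majorizing-measure tree. The second comes
from showing that an accurate estimator of the optimal value forces the
optimizer to agree with a low-degree polynomial on a large set, which binary
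decisions cannot do.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The maximum of several unbiased estimates overestimates the maximum of their
targets. This bias, the winner's curse, is largest when the targets coincide.
The usual confidence bounds for a maximum subtract enough to cover that case,
and so they are loose at nearby parameters where the bias is smaller. Whether
this looseness belongs to the methods or to the problem is not evident. The
bias depends on the whole correlation structure, and for some structures
elaborate estimators remove almost all of it.

\paragraph{Motivating application}
A decision-maker with candidate treatment rules $\pi_1,\dots,\pi_J$ wants a
lower bound on
\[
  \tau(P)=\max_{1\le j\le J}\theta_j(P),\qquad \theta_j(P)=\E_P[Y^{\pi_j}],
\]
in order to decide whether personalization is worth its cost. Doubly robust
scores~\cite{DML} reduce the task to inference on the largest coordinate of an
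asymptotically normal mean. Namkoong~\cite{Namkoong} develops an empirical
likelihood (EL) bound for this target that is correctly calibrated at exact
ties. It optimizes over mixtures of policies, and in his experiments this
diversification makes it tighter than the bootstrap bound of Fang and
Santos~\cite{FangSantos} when the tied policies are weakly correlated. We ask
how far improvements of this kind can go.

\paragraph{Why might the bias be removable?}
Let $Z\sim N(0,\Sigma)$ be the limiting noise in the scores of the tied
policies, and put
\[
  \omega=\E\max_j Z_j,\qquad \sigma=\max_j\Sigma_{jj}^{1/2}.
\]
On the $n^{-1/2}$ scale, the plug-in estimator has bias at most $\omega$ and
standard deviation at most $\sigma$. Rich policy classes have $\omega\gg\sigma$,
which leaves much room to trade variance for bias. The trade sometimes succeeds.
The Euclidean norm of a $d$-dimensional normal mean is a maximum of linear
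functionals with $\omega\asymp d^{1/2}$, yet it can be estimated with error
$O(d^{1/4})$. Related effects allow the optimal value of a linear contextual
bandit to be estimated before a good policy can be
learned~\cite{KongValiantBrunskill,Lee}.

\paragraph{Limitations of existing lower bounds}
The known impossibility results at ties are
qualitative~\cite{HiranoPorter}. The classical quantitative lower bounds use
sparse alternatives or match moments one coordinate at a
time~\cite{LNS,CaiLow}, and so they rely on independent coordinates. Policy
scores have no such structure, because all of them are computed from the same
individuals.

\subsection{Contributions}

Our first result, Theorem~\ref{thm:main}, holds for every positive definite
$\Sigma$, which is the setting of~\cite{Namkoong}. The smallest worst-case
shortfall of a valid lower bound is of order $\omega+\sigma$, with constants
that depend only on the confidence level. No correlation structure allows more
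than a constant-factor reduction of the winner's curse. A ridge-modified EL bound
attains this order. The unmodified bound can miss it by a factor of
$\sqrt{J/\log J}$.

Our second result, Theorem~\ref{thm:binary}, allows linearly dependent scores,
as produced by decision trees or by stratified rules. For every class of
deterministic binary rules, the shortfall is at least of order
$\sigma+\omega/(\log\log J)^{31}$. The exponent is not optimized, but the form
of the bound is the right one: the exponent cannot be lowered below $1/2$, and
no such bound holds for general singular covariances
(Proposition~\ref{prop:sharp}).

Both theorems are nonasymptotic for Gaussian scores. They give local asymptotic
minimax bounds for policy evaluation at every tie
(Corollary~\ref{cor:policy}). Since choosing the empirically best policy has
expected regret at most $\omega$, they also show that bounding the best value is
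as hard as finding a good policy, up to the same factors.

\section{Related work}
\label{sec:related}

\paragraph{Inference at ties.}
Hirano and Porter~\cite{HiranoPorter} rule out regular and locally unbiased
estimators of nondifferentiable functionals. Fang and Santos~\cite{FangSantos}
and Namkoong~\cite{Namkoong} calibrate plug-in and profile statistics at ties,
the latter building on~\cite{DGN}. Berman, Zhang and Zhao~\cite{Berman} compare
several corrections for selection bias, including an EL interval.
Fang~\cite{Fang} obtains local minimax results within a class of plug-in
estimators. Our lower bounds apply to all procedures.

\paragraph{Estimation of nonsmooth functionals.}
Lepski, Nemirovski and Spokoiny~\cite{LNS} and Cai and Low~\cite{CaiLow} find a
logarithmic saving over the plug-in estimator of an $L_1$ norm. In our terms
this is the class of all rules on finitely many strata, and
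Theorem~\ref{thm:binary} says that no class of rules does more than
polylogarithmically better. The closest antecedent of Theorem~\ref{thm:main} is
the construction of hard Lipschitz and smooth functionals by
Nemirovski~\cite{Nemirovski}, developed further by Koltchinskii and
Zhilova~\cite{KZ}. There the functional is designed to be hard in a particular
geometry. Here the functional is the maximum and the geometry is arbitrary.
Detection of a mean shift in a general set~\cite{APV} is a different and
sometimes easier problem, because its null hypothesis is simple.

\paragraph{Estimating a value without learning a policy.}
The sublinear estimators of~\cite{KongValiant,KongValiantBrunskill,Lee} assume
a linear or logistic outcome model. Lee et al.~\cite{Lee} also construct
particular bandit problems with no saving. Blais, Ferreira Pinto and
Harms~\cite{BFH} show that distribution-free testing of many Boolean classes is
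within a logarithm of learning, with a least favorable covariate distribution.
We fix both the class and the covariate distribution.

\paragraph{Proof techniques.}
Theorem~\ref{thm:main} combines majorizing measures~\cite{TalagrandBook},
hypercontractivity~\cite{BGL} and the random-codebook argument known as soft
covering~\cite{Wyner,Cuff}. In the proof of Theorem~\ref{thm:binary}, the link
between a second variation of entropy and maximal correlation comes from the
theory of strong data processing~\cite{AGKN}. Iterated Poincar\'e inequalities
appear in~\cite{Fathi,LiZadik}. Applying the triangle inequality along a
Gaussian rotation is an idea of Kindler and O'Donnell~\cite{KO}, which we need
at exponentially small probabilities. The contrast between stable polynomials
and unstable optimizers is used in~\cite{GJW} to obtain computational lower
bounds. Here it yields a statistical one.

\medskip
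Section~\ref{sec:framework} defines the shortfall and gives the upper bound.
Sections~\ref{sec:independent} and~\ref{sec:dependent} treat linearly independent
and dependent scores. Section~\ref{sec:policy} returns to policy evaluation.
Proofs are in the appendices.

\section{Score-level framework and a profile bound}
\label{sec:framework}

We observe $X\sim N(\mu,\Sigma)$ in $\R^J$, where $J\ge2$ and $\Sigma\ne0$ is
known. The target is $\phi(\mu)=\max_j\mu_j$. Fix $\alpha\in(0,1/4]$. The
\emph{minimax shortfall} $\cS(\Theta)$ over $\Theta\subset\R^J$ is the infimum of
all $s\ge0$ for which some possibly randomized statistic $L$ satisfies
\begin{equation}
  \P_\mu\bigl(L\le\phi(\mu)\bigr)\ge1-\alpha
  \quad\text{and}\quad
  \P_\mu\bigl(L\ge\phi(\mu)-s\bigr)\ge\tfrac12
  \qquad\text{for all }\mu\in\Theta .
  \label{eq:shortfall}
\end{equation}
Lower bounds on $\cS$ also apply to point estimation. If $|T-\phi(\mu)|\le r$
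with probability $1-\alpha$, then $L=T-r$ satisfies~\eqref{eq:shortfall} with
$s=2r$. Throughout, $c$ and $C$ denote positive absolute constants, and
$C_\alpha$ depends only on $\alpha$.

\subsection{Local experiments}

\begin{example}[Doubly robust scores at a tie]
\label{ex:aipw}
Let $(W,A,Y)\sim P_0$ consist of covariates, a binary treatment and a bounded
outcome. Assume unconfoundedness, and let $e_a(W)=P_0(A=a\mid W)$ be bounded away
from zero. With $m_a(W)=\E[Y\mid W,A=a]$, set
\[
  \Gamma_a=m_a(W)+\frac{\one\{A=a\}}{e_a(W)}\bigl(Y-m_a(W)\bigr).
\]
The score of a deterministic rule $\pi_j$ is $\Gamma_{\pi_j(W)}$. Let $J_0$ be the
set of optimal rules, $\tau_0$ their common value, and $\Sigma$ the covariance of
their scores. Let $\xi=(\xi_1,\dots,\xi_d)$ be an orthonormal basis of the span
of the centered scores $\Gamma_{\pi_j(W)}-\tau_0$, $j\in J_0$, and define
\[
  dP_{n,u}=(1+u^\top\xi/\sqrt n)\,dP_0,\qquad u\in\R^d .
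\]
The limit of these local experiments is $N(\mu,\Sigma)$ with
$\mu\in\range\Sigma$ (Appendix~\ref{proof:policy}).
\end{example}

The relevant parameter set is therefore $\range\Sigma$. It is the whole space
when $\Sigma$ is positive definite. Otherwise, each linear relation among the
scores is also satisfied by the policy values.

\subsection{A ridge profile bound}

We take the simplex form of the Euclidean EL bound~\cite{DGN,Namkoong} and add a
floor to the variance of every mixture. Let $\Delta_J$ be the probability simplex
and $\widetilde\Sigma=\Sigma+\sigma^2\one\one^\top$.

\begin{proposition}[Ridge profile bound]
\label{prop:ridge}
Let $c_\alpha$ be the $(1-\alpha)$-quantile of
$\max_{w\in\Delta_J}w^\top Z/(w^\top\widetilde\Sigma w)^{1/2}$. Then
\[
  L=\max_{w\in\Delta_J}\Bigl\{w^\top X-c_\alpha\sqrt{w^\top\widetilde\Sigma w}\Bigr\}
\]
satisfies~\eqref{eq:shortfall} on $\R^J$ with
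$s=\sqrt2\,\omega+2\sigma\sqrt{\log(1/\alpha)}$.
\end{proposition}
\noindent The proof is in Appendix~\ref{proof:ridge}.\medskip

The floor is needed. Take $\Sigma=I_J$ with $J$ large. The squared critical value
of the unmodified bound, calibrated at the tie as in~\cite{Namkoong}, is at least
the median of $\sum_j\max(Z_j,0)^2$, which exceeds $J/4$. At the local
alternative $\mu=Me_1$ with $M$ large, the optimal mixture is $e_1$. The
shortfall is then of order $\sqrt J$, although $\omega\le\sqrt{2\log J}$.

\section{Linearly independent scores}
\label{sec:independent}

The next theorem treats policies whose values lie within $t$ of a common level.
Its case $t=\infty$ is the local experiment for a positive definite $\Sigma$.

\begin{theorem}[Minimax price of ties]
\label{thm:main}
For every $J$, every covariance matrix $\Sigma$ and every $t\in(0,\infty]$,
\[
  c\,\min\{t,\ \omega+\sigma\}\ \le\ \cS\bigl([-t,t]^J\bigr)\ \le\
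  C_\alpha\min\{t,\ \omega+\sigma\}.
\]
\end{theorem}
\noindent The proof is in Appendix~\ref{proof:main}.

\subsection{Thinning the policy class}

Write $\Sigma=VV^\top$, where $V$ has full column rank $d$ and rows
$a_1,\dots,a_J$. Let $K$ be the set of these rows. Let $\gamma$ be the standard
Gaussian law on $\R^d$ and $G\sim\gamma$. For finite $K'\subset\R^d$ put
\[
  h_{K'}(u)=\max_{a\in K'}\langle a,u\rangle,\qquad \omega(K')=\E\,h_{K'}(G),
\]
so that $\omega=\omega(K)$. If $y$ has density $\varphi$ with respect to $\gamma$,
then $\varrho y+\sqrt{1-\varrho^2}\,G$ has density $P_\varrho\varphi$, where
$P_\varrho\varphi(x)=\E\varphi(\varrho x+\sqrt{1-\varrho^2}\,G)$.

\begin{proposition}[Thinning]
\label{prop:thin}
There are absolute constants $\varrho\in(0,1)$ and $C_*$ such that, whenever
$\omega\ge C_*\sigma$, there exist a nonempty $K'\subset K$ and a probability
measure $\nu=\varphi\gamma$ with
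\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $\omega(K')\le\omega/8$;
\item $\nu\bigl(h_{K'}(y)\ge\omega/2,\ \|Vy\|_\infty\le4\omega\bigr)\ge0.95$;
\item $\int(P_\varrho\varphi-1)^2\,d\gamma\le1/25$.
\end{enumerate}
\end{proposition}
\noindent The proof is in Appendix~\ref{proof:thin}.\medskip

The idea is to draw the policy values from a Gaussian prior and then force the
winner to lie in a small random subclass $K'$. The best value in $K'$ then
doubles at least. A noisy observation carries only about a fraction $\varrho^2$ of
the information in the winner's identity, so it does not reveal that the winner
was constrained. Thinning at one resolution would give only a packing-number
bound. We thin every level of a majorizing-measure tree, which recovers all of
$\omega$. To deduce the theorem, we lower the values of the policies outside
$K'$.

\subsection{Infinite classes}

Thinning also identifies the infinite classes within which $\sqrt n$-inference
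is uniformly possible.

\begin{corollary}[Boundedness is necessary and sufficient]
\label{cor:infinite}
Let $(Z_\pi)_{\pi\in\Pi}$ be a centered Gaussian process. For finite
$F\subset\Pi$, define $\Sigma_F,\omega_F,\sigma_F$ from $(Z_\pi)_{\pi\in F}$, and
let $\cS_F$ be the minimax shortfall over $\range\Sigma_F$. Then
\[
  c\sup_F(\omega_F+\sigma_F)\le\sup_F\cS_F\le C_\alpha\sup_F(\omega_F+\sigma_F).
\]
In particular, $\sup_F\cS_F<\infty$ if and only if
$\sup_F\E\max_{\pi\in F}|Z_\pi|<\infty$.
\end{corollary}
\noindent The proof is in Appendix~\ref{proof:main}.

\section{Linearly dependent scores}
\label{sec:dependent}

If $\Sigma$ is singular, we can no longer lower the values outside $K'$ while
staying in $\range\Sigma$, and a saving becomes possible. Deterministic rules
have a structure that limits it.

\begin{assumption}[Disagreement structure]
\label{ass:binary}
There are a finite measure $\varpi$ and measurable $\{0,1\}$-valued functions
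$\pi_1,\dots,\pi_J$ with $\Var(Z_j-Z_k)=\varpi(\pi_j\ne\pi_k)$ for all $j,k$.
\end{assumption}

This always holds in Example~\ref{ex:aipw}. The difference of two tied scores is
$(\pi_j-\pi_k)(\Gamma_1-\Gamma_0)$ and has mean zero, so we may take
$\varpi(B)=\E[(\Gamma_1-\Gamma_0)^2\one\{W\in B\}]$.

\begin{theorem}[Deterministic rules]
\label{thm:binary}
Under Assumption~\ref{ass:binary},
\[
  c\,\Bigl(\sigma+\frac{\omega}{(\log\log(J+14))^{31}}\Bigr)
  \ \le\ \cS(\range\Sigma)\ \le\ C_\alpha(\sigma+\omega).
\]
\end{theorem}
\noindent The proof is in Appendix~\ref{proof:binary}. It sets the next two
propositions against each other.

\subsection{Accurate estimators force a polynomial optimizer}

We localize around one policy, placed at the origin. For a finite set $K\ni0$
with $\omega=\omega(K)$, and for $\lambda>0$, define
\begin{equation}
  g(y)=\max_{a\in K}\bigl\{\langle a,y\rangle-\lambda|a|^2\bigr\}.
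  \label{eq:g}
\end{equation}
Let $\hat a(y)$ be the maximizer, with ties broken in a fixed order. Then
$\hat a=\nabla g$ almost everywhere. The first proposition does not use
Assumption~\ref{ass:binary}.

\begin{proposition}[Polynomial optimizer]
\label{prop:poly}
Let $\eta\in(0,1]$ and $1\le R\le\min\{\omega,\lambda\eta^2/40\}$. Let $k$ be an
integer with $2^k\ge10^3(\omega/\eta)^3$, and put $\varsigma^2=24(k+1)$. Suppose
that some estimator $T$ satisfies $\E(T(y+\varsigma G)-g(y))^2\le R^2$ for all
$y$. Then there is a polynomial map $p:\R^d\to\R^d$ of degree less than $k$ with
\[
  \gamma\bigl(|\hat a-p|\le2\eta\bigr)\ge\exp(-C\omega R/\eta^2).
\]
\end{proposition}
\noindent The proof is in Appendix~\ref{proof:poly}.\medskip

We look for the prior that most increases the mean of $g$ while remaining
indistinguishable from $\gamma$, with an entropy penalty. If $T$ exists, little can
be gained, so this prior has small relative entropy. Its optimality condition
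makes $\hat a$ close to the gradient of a Lagrange multiplier. The multiplier is
a Gaussian smoothing of a bounded function. We show that such a function is
nearly polynomial on a substantial part of any given set, however small that set
is.

\subsection{Binary optimizers are not polynomials}

Define the local width $\omega_r=\max_{a\in K}\omega(K\cap B(a,r))$, where
$B(a,r)$ is the closed ball.

\begin{proposition}[Roughness]
\label{prop:rough}
There are absolute constants $c_1\in(0,1)$ and $\ell_0$ with the following
property. Let $\ell\ge\ell_0$, let $0\in K$, and suppose that $|a-a'|^2$ satisfies
the triangle inequality on $K$. Suppose also that
\begin{equation}
  \omega(K\cap B(0,1))\ge\omega_{1/2}+\omega/\ell,\qquad
  \omega\ge\ell^{30},\qquad \lambda=\omega/(4\ell).
  \label{eq:normal}
\end{equation}
Then every polynomial map $p$ of degree at most $5\ell$ satisfies
\[
  \gamma\bigl(|\hat a-p|\le c_1\ell^{-5}\bigr)
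  \le3\exp\bigl(-\lfloor\omega^2\ell^{-19}\rfloor\bigr).
\]
\end{proposition}
\noindent The proof is in Appendix~\ref{proof:rough}.\medskip

Rotating $y$ to $-y$ changes the optimizer substantially. Since \emph{squared}
distances are subadditive, a rotation by an angle $\delta$ must move it by about
$\sqrt\delta$. A polynomial typically moves by an amount proportional to
$\delta$. We compare the two behaviors by counting separated values on a random
subspace, a method that remains valid on events of exponentially small
probability.

\subsection{Sharpness}

\begin{proposition}[Both qualifications are needed]
\label{prop:sharp}
Let $d\ge2$.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item If $K=\{0,1\}^d$, then Assumption~\ref{ass:binary} holds and
  $\cS(\range\Sigma)\le C_\alpha\,\omega/\sqrt{\log\log J}$.
\item If $K$ is a $1/d$-net of the unit sphere in $\R^d$ with $J\le(3d)^d$, then
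  $\sigma=1$ and $\omega\ge\sqrt d/2$, but $\cS(\range\Sigma)\le C_\alpha d^{1/4}$.
\end{enumerate}
\end{proposition}
\noindent Both parts follow from known estimators; see
Appendix~\ref{proof:sharp}.

\section{Consequences for policy evaluation}
\label{sec:policy}

\begin{corollary}[Local minimax shortfall]
\label{cor:policy}
In Example~\ref{ex:aipw}, let $|J_0|\ge2$ and $\Sigma\ne0$. Say that bounds $L_n$
have shortfall $s$ if, for every $u$,
\[
  \liminf_n P_{n,u}^n\bigl(L_n\le\tau(P_{n,u})\bigr)\ge1-\alpha,\qquad
  \liminf_n P_{n,u}^n\bigl(L_n\ge\tau(P_{n,u})-s/\sqrt n\bigr)\ge\tfrac12 .
\]
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item Any such $s$ is at least $c(\sigma+\omega/(\log\log(|J_0|+14))^{31})$. If
  $\Sigma$ is positive definite, then $s\ge c(\sigma+\omega)$. This remains true
  when the propensity score is known.
\item Suppose that, under $P_0$, the estimated scores have a consistent sample
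  covariance and a mean $\bar X_n$ within $o_p(n^{-1/2})$ of the sample mean of
  the true scores. Let
  $\widehat J_n=\{j:\bar X_{n,j}\ge\max_k\bar X_{n,k}-\kappa_n\}$, where
  $\kappa_n\to0$ and $\sqrt n\kappa_n\to\infty$. Apply
  Proposition~\ref{prop:ridge} to the coordinates of $\bar X_n$ in $\widehat J_n$,
  using their estimated covariance. The resulting bounds have shortfall
  $C_\alpha(\sigma+\omega)$.
\end{enumerate}
\end{corollary}
\noindent The proof is in Appendix~\ref{proof:policy}. The active set
$\widehat J_n$ is the one used in~\cite{FangSantos,Namkoong}.

\paragraph{Continuous classes in finite samples.}
Condition on covariates $W_1,\dots,W_n$, and suppose that the individual effect
scores are independent normal variables with known variances and unrestricted
means $\beta_i$. For an arbitrary class $\Pi$ of binary rules, consider the
in-sample gain $\max_{\pi\in\Pi}n^{-1}\sum_i\pi(W_i)\beta_i$. This is exactly the
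experiment of Theorem~\ref{thm:binary}, with $J\le2^n$, and $\omega$ is the
empirical Gaussian complexity of $\Pi$. Thus, for every class, design and sample
size, $\omega+\sigma$ determines the optimal shortfall up to a power of $\log n$.

\section{Discussion and conclusion}

Near a tie, the expected maximum of the score noise measures the difficulty of
the inferential problem itself. It does so up to constants when the scores are
linearly independent, and up to a power of $\log\log J$ for all deterministic
rules. These are worst-case statements over a neighborhood of the tie. They are
compatible with the gains from diversification that
Namkoong~\cite{Namkoong} observes at an exact tie, but they limit the gain that
can hold throughout the neighborhood.

Two questions remain open. The best exponent in Theorem~\ref{thm:binary} lies
between $1/2$ and $31$, and we have not determined it. Also,
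Corollary~\ref{cor:policy} is asymptotic for a fixed finite class, and the sample
size at which it takes effect may depend on the conditioning of $\Sigma$. We have
not proved a version for bounded outcomes that is uniform in the sample size.

\appendix

\section{Proofs of the general results}

We use the following standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item\label{f:conc} \emph{Concentration}~\cite{BGL}. If $H$ is $\kappa$-Lipschitz,
then $\Var H(G)\le\kappa^2$ and $\P(H(G)\ge\E H(G)+t)\le e^{-t^2/(2\kappa^2)}$.
\item\label{f:mm} \emph{Majorizing measures}~\cite{TalagrandBook}. A sequence of
successively finer partitions $\mathcal P_i$ of a finite set $K$ is admissible if
$|\mathcal P_0|=1$ and $|\mathcal P_i|\le2^{2^i}$. Its cost is
$\max_a\sum_{i\ge0}2^{i/2}\diam\mathcal P_i(a)$, where $\mathcal P_i(a)$ is the
cell containing $a$. For an absolute constant $C_0$, every admissible sequence
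has cost at least $\omega(K)/C_0$, and some admissible sequence has cost at most
$C_0\omega(K)$. Also, an $r$-separated subset of $K$ has at most
$\exp(C\omega(K)^2/r^2)$ points (Sudakov's inequality).
\item\label{f:hyper} \emph{Hypercontractivity}~\cite{BGL}. The operator
$P_\varrho$ is self-adjoint on $L^2(\gamma)$, and
$\nabla P_\varrho=\varrho P_\varrho\nabla$. It satisfies
$\|P_\varrho\varphi\|_2\le\|\varphi\|_{1+\varrho^2}$ and, for densities,
$\KL((P_\varrho\varphi)\gamma\|\gamma)\le\varrho^2\KL(\varphi\gamma\|\gamma)$.
\item\label{f:t2} \emph{Transport}~\cite{TalagrandT2}. Any $y\sim\nu$ can be
coupled with $x\sim\gamma$ so that $\E|y-x|^2\le2\KL(\nu\|\gamma)$.
\item\label{f:ent} \emph{Data processing.} If $\nu(E)\ge1/2$, then
$\gamma(E)\ge\frac14e^{-2\KL(\nu\|\gamma)}$.
\item\label{f:herm} \emph{Hermite expansion.} If $\Psi$ has polynomial growth and
$H(y)=\E\Psi(y+\varsigma G)$, then
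$\Var\Psi(y+\varsigma G)=\sum_{i\ge1}\varsigma^{2i}\|\nabla^iH(y)\|^2/i!$, with
Hilbert--Schmidt norms.
\item\label{f:warren} \emph{Sign patterns}~\cite{Warren}. Any $M\ge N$ real
polynomials of degree at most $k$ in $N$ variables realize at most $(4ekM/N)^N$
sign vectors in $\{-1,1\}^M$.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:ridge}}
\label{proof:ridge}

Write $X=\mu+Z$. With probability at least $1-\alpha$, we have
$w^\top Z\le c_\alpha(w^\top\widetilde\Sigma w)^{1/2}$ for all $w\in\Delta_J$. On
this event $L\le\max_ww^\top\mu=\phi(\mu)$.

On the simplex, $\sigma^2\le w^\top\widetilde\Sigma w\le2\sigma^2$. Hence
\ref{f:conc} gives $0\le\sigma c_\alpha\le\omega+\sigma\sqrt{2\log(1/\alpha)}$. If
$\mu_j=\phi(\mu)$, then $L\ge\phi(\mu)+Z_j-\sqrt2\sigma c_\alpha$, and
$\P(Z_j\ge0)\ge1/2$. \qed

\subsection{Proof of Proposition~\ref{prop:thin}}
\label{proof:thin}

Let $\hat a(y)$ be a measurable maximizer of $\langle a,y\rangle$ over $K$. Fix an
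admissible sequence of cost at most $C_0\omega$. Its partitions eventually consist
of singletons, because the cost is finite. Let $k$ be the smallest positive
integer with $C_0^22^{-k/2}\le1/16$, and set $\varrho^2=2^{-k-2}$ and
$N_i=2^{2^i}$. For a cell $B$, put $p_B=\gamma(\hat a\in B)$. When $p_B>0$, put
$\varphi_B=\one\{\hat a\in B\}/p_B$.

We grow a random tree of cells, keeping repetitions. Generation $4$ consists of
$N_4$ independent cells of $\mathcal P_{4+k}$, drawn with probabilities $p_B$.
Each member $B$ of generation $i$ has $N_i$ children. They are drawn independently
from the cells $B'\subset B$ of $\mathcal P_{i+1+k}$, with probabilities
$p_{B'}/p_B$. Since $N_{i+1}=N_i^2$, generation $i$ has $N_i$ members, and each
has marginal law $(p_B)_{B\in\mathcal P_{i+k}}$.

Stop at a generation $I\ge4$ for which $\mathcal P_{I+k}$ consists of singletons,
and let $K'$ be the union of its members. Let $\varphi_i$ be the average of
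$\varphi_B$ over generation $i$, and put $\varphi_3=1$. Then $(\varphi_i)$ is a
martingale in $L^2(\gamma)$. We take $\varphi=\varphi_I$.

\emph{Property (i).} For $i\ge4$, at most $N_i$ cells of $\mathcal P_{i+k}$ meet
$K'$. Their traces on $K'$, preceded by four trivial partitions, form an
admissible sequence. Since $\diam K\le2\sigma$, fact~\ref{f:mm} gives
\[
  \omega(K')\le C_0\bigl(15\sigma+2^{-k/2}C_0\omega\bigr)\le\omega/8
\]
when $C_*$ is large. This holds for every realization of the tree.

\emph{Property (ii).} Under $\nu$ we have $\hat a(y)\in K'$, so
$h_{K'}(y)=h_K(y)$. Let
\[
  E=\{h_K(y)<\omega/2\}\cup\{\|Vy\|_\infty>4\omega\}.
\]
We have $\E\|Z\|_\infty\le\E|Z_1|+\E\max_{j,j'}(Z_j-Z_{j'})\le\sigma+2\omega$. Thus
\ref{f:conc} gives $\gamma(E)\le1/100$ when $C_*$ is large. Averaging over the
tree, $\E\nu(E)=\gamma(E)$. So (ii) fails with probability at most $1/5$.

\emph{Property (iii).} By~\ref{f:hyper},
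$\|P_\varrho\varphi_B\|_2^2\le p_B^{-2\varrho^2}$. The members of generation $i$
are conditionally independent given the earlier generations. Therefore
\[
  \E\|P_\varrho\varphi_i-P_\varrho\varphi_{i-1}\|_2^2
  \le\frac1{N_i}\sum_{B\in\mathcal P_{i+k}}p_B^{1-2\varrho^2}
  \le\frac{|\mathcal P_{i+k}|^{2\varrho^2}}{N_i}\le2^{-2^{i-1}} .
\]
Martingale increments are orthogonal, so
$\E\|P_\varrho\varphi-1\|_2^2\le\sum_{i\ge4}2^{-2^{i-1}}\le1/200$. Hence (iii)
fails with probability at most $1/8$. Some realization has all three properties.
\qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:infinite}}
\label{proof:main}

The upper bounds follow from Proposition~\ref{prop:ridge} and from the constant
bound $L=-t$.

For the lower bounds we use two priors. Suppose that the laws of $X$ under them
are within $1/10$ in total variation. Suppose also that the first prior gives mass
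at least $0.95$ to $\{\mu\in\Theta,\ \phi(\mu)\le x\}$, and the second gives mass at
least $0.95$ to $\{\mu\in\Theta,\ \phi(\mu)\ge x+r\}$. Then $\cS(\Theta)\ge r$.
Indeed, if~\eqref{eq:shortfall} held with $s<r$, the event $\{L>x\}$ would have
probability at most $0.3$ under the first prior and at least $0.475$ under the
second.

\emph{The term $\sigma$.} Let $|a_j|=\sigma$ and $\epsilon=\min\{1/5,t/\sigma\}$.
Take point masses at $\mu=0$ and $\mu=\epsilon Va_j/\sigma$. The total variation
distance is at most $\epsilon/\sqrt{2\pi}<1/10$. At the second point,
$\phi(\mu)=\|\mu\|_\infty=\epsilon\sigma$. Thus
\begin{equation}
  \cS([-t,t]^J)\ge\min\{t,\sigma/5\},\qquad \cS(\range\Sigma)\ge\sigma/5 .
  \label{eq:twopoint}
\end{equation}
This proves the theorem when $\omega<C_*\sigma$.

\emph{The term $\omega$.} Otherwise take $K'$ and $\nu$ from
Proposition~\ref{prop:thin}. Put $\epsilon=\min\{\varrho,t/(16\omega)\}$, with
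$t<\infty$, and
\[
  \mu_j(y)=\epsilon\langle a_j,y\rangle-\tfrac t2\,\one\{a_j\notin K'\}.
\]
If $\|Vy\|_\infty\le4\omega$, then $\mu(y)\in[-t,t]^J$ and
$\phi(\mu(y))=\epsilon h_{K'}(y)$. The two priors are $y\sim\gamma$ and $y\sim\nu$.

The observation is a function of $\epsilon y+G$. Since $\epsilon\le\varrho$, it can
be simulated from $\varrho y+\sqrt{1-\varrho^2}\,G$. By (iii), its two laws are
within $1/10$ in total variation. By (i) and~\ref{f:conc},
\[
  \gamma\bigl(h_{K'}(y)\le\omega/4,\ \|Vy\|_\infty\le4\omega\bigr)\ge0.95,
\]
after increasing $C_*$ if necessary. Together with (ii), this gives
$\cS([-t,t]^J)\ge\epsilon\omega/4$. The case $t=\infty$ follows by monotonicity.

\emph{The corollary.} Fix $F$. If $\omega_F<C_*\sigma_F$,
use~\eqref{eq:twopoint}. Otherwise repeat the last argument with
$\epsilon=\varrho$, keeping only the policies $F'$ whose vectors lie in $K'$.
Their mean vectors belong to $\range\Sigma_{F'}$, so
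$\cS_{F'}\ge\varrho\,\omega_F/4$. \qed

\subsection{Proof of Proposition~\ref{prop:poly}}
\label{proof:poly}

The expected maximum of $\langle a,G\rangle$ and $\langle a',G\rangle$ is
$|a-a'|/\sqrt{2\pi}$. Hence $\diam K\le3\omega$, and $g$ is $3\omega$-Lipschitz.
The proposition follows by applying Lemma~\ref{lem:local} to the function and
the set supplied by Lemma~\ref{lem:multiplier}, and taking $p=\nabla q$.

\begin{lemma}[The multiplier tracks the optimizer]
\label{lem:multiplier}
Under the hypotheses of Proposition~\ref{prop:poly}, there is a function $\Psi$
with $|\Psi|\le10^3\omega^3/\eta^2$ such that $F(y)=\E\Psi(y+\varsigma G)$
satisfies
\[
  \gamma(|\hat a-\nabla F|\le\eta)\ge\exp(-C\omega R/\eta^2).
\]
\end{lemma}

\begin{lemma}[Polynomial approximation on small sets]
\label{lem:local}
Let $F(y)=\E\Psi(y+\varsigma G)$, where $|\Psi|\le B$, $\varsigma^2=24(k+1)$ and
$k\ge1$. Let $E$ be a Borel set with $\gamma(E)\ge e^{-D}$, where $D\ge1$. Then
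some polynomial $q$ of degree at most $k$ satisfies
\[
  \gamma\bigl(E\cap\{|\nabla F-\nabla q|\le B2^{-k}\}\bigr)\ge e^{-10D}.
\]
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:multiplier}}

Put $\varrho=(1+\varsigma^2)^{-1/2}$ and $P=P_\varrho$. By Jensen's inequality we
may take $T$ nonrandomized. We regard it as a function of
$\varrho(y+\varsigma G)$. Set
\[
  \Lambda=8\omega/\eta^2,\qquad \beta=36\Lambda^2\omega^2,\qquad
  f(t)=(t-1)^2/(t+1).
\]
On $[0,\infty)$ we have $|f'|\le3$ and $0\le f''\le8$. For a density $\varphi$ with
respect to $\gamma$, write $\mathcal H(\varphi)=\KL(\varphi\gamma\|\gamma)$ and
$\mathcal D(\varphi)=\int f(P\varphi)\,d\gamma$. Consider the concave program
\begin{equation}
  \max_\varphi\ \ \Lambda\int g\varphi\,d\gamma-\mathcal H(\varphi)-\beta\mathcal D(\varphi).
  \label{eq:program}
\end{equation}

\emph{Step 1: the maximizer.} Let $\bar g=\int g\,d\gamma$. By~\ref{f:t2},
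\begin{equation}
  \int(g-\bar g)^2\varphi\,d\gamma\le18\omega^2+36\omega^2\mathcal H(\varphi).
  \label{eq:second}
\end{equation}
A maximizing sequence therefore has bounded entropy, and so has a subsequence that
converges weakly in $L^1(\gamma)$. Along it, the first term
of~\eqref{eq:program} converges, by~\eqref{eq:second}. The functionals
$\mathcal H$ and $\mathcal D$ are convex and lower semicontinuous. Hence a
maximizer $\varphi$ exists.

The directional derivatives of $\mathcal D$ at $\varphi$ are given by integration
against the bounded function $Pf'(P\varphi)$. Define
\[
  \psi=(\beta/\Lambda)f'(P\varphi),\qquad F=P\psi .
\]
Differentiating along segments from $\varphi$ and using concavity, we see that
$\varphi$ also maximizes
$\Lambda\int(g-F)\varphi\,d\gamma-\mathcal H(\varphi)$ with $F$ held fixed. The
Gibbs variational principle gives
\begin{equation}
  \varphi\propto e^{\Lambda(g-F)} .
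  \label{eq:gibbs}
\end{equation}
Since $|\psi|\le3\beta/\Lambda=864\omega^3/\eta^2$, the function $F$ has the
required form, with $\Psi(x)=\psi(\varrho x)$. From now on $\nu=\varphi\gamma$, and
$\mathcal H,\mathcal D$ denote the values at $\varphi$.

\emph{Step 2: its entropy.} Comparison with the constant density gives
$\mathcal H+\beta\mathcal D\le\Lambda(\E_\nu g-\bar g)$. The bias of $T$ is at most
$R$, so by Cauchy--Schwarz
\[
  \E_\nu g-\bar g\le2R+\int(T-\bar g)(P\varphi-1)\,d\gamma
  \le2R+\Bigl(\mathcal D\int(T-\bar g)^2(P\varphi+1)\,d\gamma\Bigr)^{1/2}.
\]
By~\eqref{eq:second} and~\ref{f:conc}, the last integral is at most
$4R^2+54\omega^2+72\omega^2\mathcal H\le72\omega^2(1+\mathcal H)$. The
arithmetic--geometric mean inequality now yields
$\mathcal H+\beta\mathcal D\le2\Lambda R+\beta\mathcal D+(1+\mathcal H)/2$. Thus
\begin{equation}
  \mathcal H\le4\Lambda R+1\le5\Lambda R .
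  \label{eq:entropy}
\end{equation}

\emph{Step 3: stationarity.} By~\eqref{eq:gibbs}, $\varphi$ is locally Lipschitz
and $\nabla\varphi=\Lambda\varphi(\hat a-\nabla F)$ almost everywhere. Hence
\[
  \Lambda\,\E_\nu|\hat a-\nabla F|^2
  =\int\langle\nabla\varphi,\nabla g\rangle\,d\gamma
  -\int\langle\nabla\varphi,\nabla P\psi\rangle\,d\gamma .
\]
All these functions and their gradients grow at most exponentially, which
justifies the manipulations below. By~\ref{f:hyper}, the second integral equals
\[
  \int\langle\nabla P\varphi,\nabla\psi\rangle\,d\gamma
  =\frac\beta\Lambda\int f''(P\varphi)\,|\nabla P\varphi|^2\,d\gamma\ \ge\ 0 .
\]
The first integral is at most $\E_\nu\langle y,\hat a\rangle$. To see this, mollify
$g$, integrate by parts, and drop the Laplacian, which is nonnegative by
convexity.

Couple $y\sim\nu$ with $x\sim\gamma$ as in~\ref{f:t2}. Since $0\in K$, we have
$\lambda|\hat a|^2\le\langle y,\hat a\rangle$. Therefore
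\[
  \langle y,\hat a\rangle
  \le h_K(x)+\frac\lambda2|\hat a|^2+\frac{|y-x|^2}{2\lambda}
  \le h_K(x)+\frac12\langle y,\hat a\rangle+\frac{|y-x|^2}{2\lambda}.
\]
So $\E_\nu\langle y,\hat a\rangle\le2\omega+2\mathcal H/\lambda$.
With~\eqref{eq:entropy}, we obtain
\[
  \E_\nu|\hat a-\nabla F|^2\le2\omega/\Lambda+10R/\lambda\le\eta^2/2 .
\]
Thus $\nu(|\hat a-\nabla F|\le\eta)\ge1/2$. Fact~\ref{f:ent}
and~\eqref{eq:entropy} complete the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:local}}

\emph{Step 1: a measure with a variance inequality.} Choose a compact
$E'\subset E$ with $\gamma(E')\ge e^{-2D}$. For $y\sim\nu$, let $\tilde\nu$ be the
law of $\tilde y=y+\sqrt3\,G$. Among probability measures on $E'$, maximize
\[
  2\KL(\tilde\nu\|\tilde\gamma)-\KL(\nu\|\gamma).
\]
The first term is weakly continuous, by dominated convergence and the compactness
of $E'$. The second divergence is lower semicontinuous. So a maximizer $\nu$
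exists. The objective is at least $-2D$ at $\gamma(\cdot\mid E')$, and
by~\ref{f:hyper} it is always at most $-\frac12\KL(\nu\|\gamma)$. Hence
$\KL(\nu\|\gamma)\le4D$.

Let $\chi$ be bounded with $\E_\nu\chi=0$. The second derivative of the objective
along $(1+t\chi)\nu$ is nonpositive at $t=0$. This says that
\[
  \E\bigl(\E[\chi(y)\mid\tilde y]\bigr)^2\le\tfrac12\E\chi(y)^2 .
\]
Let $H(y)=\E\Phi(y+\sqrt3\,G)$, with $\Phi$ of polynomial growth. Then
$\Var_\nu H$ is the covariance of $\Phi(\tilde y)$ and $\E[H(y)\mid\tilde y]$. By
Cauchy--Schwarz and the last display, $\Var_\nu H\le\frac12\Var\Phi(\tilde y)$.
Decomposing the last variance conditionally on $y$ and using~\ref{f:herm}, we get
\begin{equation}
  \Var_\nu H\le\sum_{i\ge1}\frac{3^i}{i!}\,\E_\nu\|\nabla^iH\|^2 .
  \label{eq:poincare}
\end{equation}
Every polynomial, and every partial derivative of $F$, has the form required of
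$H$.

\emph{Step 2: iteration.} Choose $q$ of degree at most $k$ with
$\E_\nu\nabla^r(F-q)=0$ for $0\le r\le k$. These equations form a triangular system
in the coefficients of $q$. Put
\[
  e_r=\E_\nu\|\nabla^r(F-q)\|^2,\qquad x=\frac1{6(k+1)},\qquad M=B^24^{-k-1}.
\]
For $r>k$, fact~\ref{f:herm} gives $e_r\le B^2r!\,\varsigma^{-2r}\le Mr!\,x^r$. The
same bound holds for $r\le k$ by downward induction. Indeed,
applying~\eqref{eq:poincare} to each entry of $\nabla^r(F-q)$ gives
\[
  e_r\le\sum_{i\ge1}\frac{3^i}{i!}e_{r+i}
  \le Mr!\,x^r\bigl((1-3x)^{-r-1}-1\bigr)\le Mr!\,x^r,
\]
because $(1-3x)^{r+1}\ge1-3x(k+1)=1/2$. In particular $e_1\le M$, so
$\nu(|\nabla F-\nabla q|\le B2^{-k})\ge3/4$. Since $\nu(E)=1$, fact~\ref{f:ent}
gives the result. \qed

\section{Proofs of policy-specific results}

\subsection{Proof of Proposition~\ref{prop:rough}}
\label{proof:rough}

Put $b=\omega/\ell=4\lambda$, $\epsilon=c_0/\ell$ and $\delta=\ell^{-8}$. The
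absolute constant $c_0\in(0,1)$ is fixed in Step 1, and $c_1=c_0/8$. We then take
$\ell_0$ sufficiently large. A \emph{Gaussian pair at angle $\vartheta$} is
$(x,\ x\cos\vartheta+z\sin\vartheta)$, where $x,z\sim\gamma$ are independent.

\medskip
\emph{Step 1: nearly opposite inputs have different optimizers.}
Let $(x,x')$ be a Gaussian pair at an angle within $\epsilon$ of $\pi$. We claim
that, with probability at least $0.9$,
\begin{equation}
  |\hat a(y)-\hat a(y')|>\epsilon
  \quad\text{for all }y\in B(x,b/10),\ y'\in B(x',b/10).
  \label{eq:separate}
\end{equation}
Each of the following events has probability at least $0.98$:
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item $h_{K\cap B(0,1)}\ge\omega_{1/2}+0.9b$ at both $x$ and $x'$;
\item $h_K(x+x')\le50\epsilon\omega$;
\item $\langle a-a',x\rangle\le2\omega_{1/2}+C\epsilon\omega$ for all $a,a'\in K$
  with $|a-a'|\le\epsilon$.
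\end{enumerate}
For (a), use~\eqref{eq:normal} and~\ref{f:conc}. For (b), note that $h_K\ge0$ and
$\E h_K(x+x')\le\epsilon\omega$. For (c), take a maximal $1/4$-separated subset of
$K$. By~\ref{f:mm} it has at most $e^{C\omega^2}$ points. Every pair in (c) lies in
a ball of radius $1/2$ around one of them. The maximum of $\langle a-a',x\rangle$
over the pairs in one such ball is $\epsilon$-Lipschitz and has mean at most
$2\omega_{1/2}$. Now apply~\ref{f:conc} and a union bound.

On these events let $a=\hat a(y)$ and $a'=\hat a(y')$. By (a),
$g(y)\ge\omega_{1/2}+0.9b-0.1b-\lambda=\omega_{1/2}+0.55b$. Hence
\[
  \langle a,x\rangle\ge g(y)+\lambda|a|^2-|a|b/10\ge\omega_{1/2}+0.54b,
\]
and the same bound holds for $\langle a',x'\rangle$. If $|a-a'|\le\epsilon$, then
(b) and (c) give
\[
  2\omega_{1/2}+b\le\langle a-a',x\rangle+\langle a',x+x'\rangle
  \le2\omega_{1/2}+(C+50)c_0b .
\]
This is impossible for small $c_0$, which proves~\eqref{eq:separate}.

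\medskip
\emph{Step 2: small rotations move the optimizer.}
Let $r=\epsilon\sqrt\delta/2=4c_1\ell^{-5}$. We claim that every Gaussian pair
$(y,y')$ at an angle $\vartheta\in[\delta,\epsilon]$ satisfies
\begin{equation}
  \P\bigl(|\hat a(y)-\hat a(y')|\le r\bigr)\le\exp(-c\delta^2b^2)
  =\exp(-c\omega^2\ell^{-18}).
  \label{eq:move}
\end{equation}
Suppose this event has probability $e^{-D}>0$, and let $Q$ be the law of $(y,y')$
conditioned on it. The law $Q$ is symmetric. Write
$y'=y\cos\vartheta+v\sin\vartheta$, and let $Q_y$ be the conditional law of $v$
given $y$. Under $Q$, the pair $(y,v)$ has relative entropy $D$ with respect to
$\gamma\otimes\gamma$. By the chain rule, $\E_Q\KL(Q_y\|\gamma)\le D$. Since
$\gamma$ is symmetric, \ref{f:t2} and the triangle inequality give a coupling
$(v^-,v^+)$ of $Q_y$ with itself such that
\[
  \E\bigl[|v^-+v^+|^2\mid y\bigr]\le8\KL(Q_y\|\gamma).
\]
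This coupling can be chosen measurably in $y$~\cite[Corollary~5.22]{Villani}.

We use it to build a path that almost follows a semicircle. Draw
$(y_0,y_1)\sim Q$, with $y_1=y_0\cos\vartheta+v_0\sin\vartheta$. Given
$(y_{i-1},y_i)\sim Q$, write $y_{i-1}=y_i\cos\vartheta+v_i^-\sin\vartheta$. By the
symmetry of $Q$, the law of $v_i^-$ given $y_i$ is $Q_{y_i}$. Draw $v_i^+$ from the
coupling, conditionally on $(y_i,v_i^-)$, and set
$y_{i+1}=y_i\cos\vartheta+v_i^+\sin\vartheta$. Then $(y_i,y_{i+1})\sim Q$, and
\[
  y_{i+1}=2y_i\cos\vartheta-y_{i-1}+(v_i^-+v_i^+)\sin\vartheta .
\]
With $m=\lfloor\pi/\vartheta\rfloor$, solving this recursion gives
\[
  y_m=y_0\cos(m\vartheta)+v_0\sin(m\vartheta)
  +\sum_{i=1}^{m-1}(v_i^-+v_i^+)\sin((m-i)\vartheta).
\]
Couple $(y_0,v_0)$ with $(x,z)\sim\gamma\otimes\gamma$ by~\ref{f:t2}, and put
$x'=x\cos(m\vartheta)+z\sin(m\vartheta)$. Both $y_0-x$ and $y_m-x'$ have $L^2$ norm
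at most $3m\sqrt D\le3\pi\sqrt D/\delta$.

If $D\le c\delta^2b^2$ with $c$ small, both differences have length at most $b/10$
with probability at least $1/2$. By Step 1, $|\hat a(y_0)-\hat a(y_m)|>\epsilon$
then has positive probability. But the triangle inequality for squared distances
gives
\[
  |\hat a(y_0)-\hat a(y_m)|^2\le mr^2\le\pi\epsilon^2/4
\]
almost surely. This contradiction proves~\eqref{eq:move}.

\medskip
\emph{Step 3: polynomials have few separated values.}
Let $q:\R^{n}\to\R^d$ have degree at most $k$, where $k\ge1$, and let
$0<r'\le\rho'$. We claim that an $r'$-separated subset of $q(\R^n)\cap B(0,\rho')$
has at most
\begin{equation}
  \bigl(C\zeta\log(e\zeta)\bigr)^{n}\ \text{ points},\qquad \zeta=k\rho'/r' .
  \label{eq:count}
\end{equation}
We use Dudley's random separation argument~\cite{Dudley}. For $|z|,|z'|\le1$, the
parallelogram spanned by $(1,z)$ and $(1,z')$ has area at least $|z-z'|$.
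Therefore
\begin{equation}
  \angle\bigl((1,z),(1,z')\bigr)\ge|z-z'|/2 .
  \label{eq:angle}
\end{equation}
Consider $\mathcal N\ge e^{n}$ separated values. Let $G_0$ be standard normal and
independent of $G$. By~\eqref{eq:angle}, the affine function
$\langle G,\cdot\rangle+\rho'G_0$ has opposite signs at any given two of these
values with probability at least $r'/(2\pi\rho')$. By a union bound, some
$M=\lceil13(\rho'/r')\log\mathcal N\rceil$ affine functions give them distinct sign
vectors in $\{-1,1\}^M$. Composing with $q$ and using~\ref{f:warren} yields
$\mathcal N^{1/n}\le C\zeta\log(\mathcal N^{1/n})$. This implies~\eqref{eq:count}.

\medskip
\emph{Step 4: counting on a random subspace.}
Let $\rho=4\sqrt\ell$. If $|\hat a(y)|>\rho$, then $a=\rho\hat a(y)/|\hat a(y)|$
lies in $\operatorname{conv}(K)\cap B(0,\rho)$, and $g(y)\ge0$ implies
$\langle a,y\rangle>\lambda\rho^2=4\omega$. By~\ref{f:conc},
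\begin{equation}
  \gamma(|\hat a|>\rho)\le e^{-\omega^2/(4\ell)} .
  \label{eq:radius}
\end{equation}
Put $E=\{|\hat a-p|\le r/4,\ |\hat a|\le\rho\}$ and
$N=\lfloor\omega^2\ell^{-19}\rfloor\ge\ell$. By a volume comparison, the ball of
radius $\epsilon/2$ in $\R^N$ contains a $2\delta$-separated set $\mathcal Z$ with
\[
  (c_0\ell^7/4)^N\le|\mathcal Z|\le\ell^{7N}.
\]
Let $\mathbf G$ be a $d\times(N+1)$ standard Gaussian matrix. For
$z\in\mathcal Z$, set $y_z=\mathbf G(1,z)/\sqrt{1+|z|^2}$. By~\eqref{eq:angle}, any
two of these vectors form a Gaussian pair at an angle in $[\delta,\epsilon]$.
By~\eqref{eq:move}, the values $\hat a(y_z)$ are $r$-separated, except with
probability
\[
  \ell^{14N}\exp(-c\omega^2\ell^{-18})\le e^{-N}.
\]
When they are separated, the values $p(y_z)$ with $y_z\in E$ are $r/2$-separated
and lie in $B(0,2\rho)$. They are values of the polynomial map $p\circ\mathbf G$ on
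$\R^{N+1}$. By~\eqref{eq:count}, with $\zeta\le C\ell^{13/2}$, there are at most
$(C\ell^{13/2}\log\ell)^{N+1}$ of them. Taking expectations and dividing by
$|\mathcal Z|$,
\[
  \gamma(E)\le\frac{(C\ell^{13/2}\log\ell)^{N+1}}{(c_0\ell^7/4)^N}+e^{-N}\le2e^{-N}.
\]
Adding~\eqref{eq:radius} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:binary}}
\label{proof:binary}

The upper bound is Proposition~\ref{prop:ridge}, and the lower bound $\sigma/5$ is
in~\eqref{eq:twopoint}. On $\range\Sigma$, the experiment is equivalent to observing
$U=u+G$ with target $h_K(u)$. Let $\ell=C_1\log\log(J+14)$, where $C_1$ is a large
absolute constant. Suppose for contradiction that some $L$
satisfies~\eqref{eq:shortfall} with $s=\omega\ell^{-31}$. By~\eqref{eq:twopoint},
$0<\sigma\le5s$.

\emph{Step 1: an estimator with small mean squared error.} Let
$m=\lceil2000\log\ell\rceil$. By rotating $U$ together with $m-1$ independent
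standard Gaussian vectors, we obtain $m$ independent $N(u/\sqrt m,I)$ vectors.
Apply $L$ to each, take the $\lceil5m/8\rceil$-th smallest result, and multiply it
by $\sqrt m$. Call this $T_0$. By the homogeneity of $h_K$ and Hoeffding's
inequality,
\[
  \P\bigl(|T_0-h_K(u)|>\sqrt m\,s\bigr)\le2e^{-m/32}.
\]
Project $T_0$ onto the interval $[h_K(U)-\omega,\ h_K(U)]$. Since
$0\le\E h_K(U)-h_K(u)\le\omega$, the distance from $h_K(u)$ to this interval is at
most $|h_K(U)-\E h_K(U)|$. The projected estimator therefore has root mean squared
error at most
\[
  \sqrt m\,s+\sqrt2\,\omega e^{-m/64}+\sigma\le Cs\sqrt{\log\ell}.
\]

\emph{Step 2: choosing a scale.} We have $\omega_r=\omega$ at $r=3\omega$, and
$\omega_r\le r\sqrt{2\log J}$ for every $r$. After
$i_0=\lceil\log_2(6\sqrt{2\log J})\rceil\le\ell/2$ halvings of the radius, the local
width is at most $\omega/2$. So some $r=3\omega2^{-i}$ with $0\le i<i_0$ satisfies
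$\omega_r-\omega_{r/2}\ge\omega/\ell$.

Rescale $K$ so that $r=1$. This multiplies $\omega$, $\sigma$ and $s$ by the same
factor, and afterwards $\omega\le e^\ell$. Since $\omega_{1/2}<\omega$, we have
$\diam K>1/2$, and hence $\sigma\ge1/4$. From $\sigma\le5s$ we get
$\omega\ge\ell^{31}/20\ge\ell^{30}$.

Translate $K$ so that a center $a_{j_0}$ attaining $\omega_1$ becomes the origin.
Subtracting $\langle a_{j_0},U\rangle$ from the estimator adds at most $5s$ to its
error. With $\lambda=\omega/(4\ell)$, condition~\eqref{eq:normal} now holds.

\emph{Step 3: localization.} By Assumption~\ref{ass:binary}, squared distances on
$K$ satisfy the triangle inequality. Moreover, $a_j\mapsto\pi_j-\pi_{j_0}$ extends
to a linear isometry from the span of $K$ into $L^2(\varpi)$. We have
\[
  \int(\pi_j-\pi_{j_0})(2\pi_{j_0}-1)\,d\varpi=-\varpi(\pi_j\ne\pi_{j_0}).
\]
So there is a vector $v$ with $\langle a,v\rangle=-|a|^2$ for all $a\in K$. The
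function in~\eqref{eq:g} is therefore $g(y)=h_K(y+\lambda v)$.

Let $k=\lceil5\ell\rceil$ and $\varsigma^2=24(k+1)$. By homogeneity and Step 1,
$g(y)$ can be estimated from $y+\varsigma G$ with root mean squared error at most
$C\varsigma s\sqrt{\log\ell}$. This is at most $R=\omega\ell^{-30}$.

\emph{Step 4: the contradiction.} Put $\eta=c_1\ell^{-5}/2$. For large $C_1$ we
have $1\le R\le\lambda\eta^2/40$. We also have $2^k\ge10^3(\omega/\eta)^3$, because
$\omega\le e^\ell$ and $2^5>e^3$. Propositions~\ref{prop:poly} and~\ref{prop:rough}
give a polynomial map $p$ with
\[
  \exp(-C\omega^2\ell^{-20})\le\gamma\bigl(|\hat a-p|\le c_1\ell^{-5}\bigr)
  \le3\exp\bigl(-\lfloor\omega^2\ell^{-19}\rfloor\bigr).
\]
Since $\omega\ge\ell^{30}$ and $\ell\ge C_1$, this is false for large $C_1$. Hence
$\cS(\range\Sigma)\ge\omega\ell^{-31}$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{proof:sharp}

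An estimator with root mean squared error $R$ gives $\cS\le2R/\sqrt\alpha$, by
Chebyshev's inequality. We again observe $U=u+G$.

(i) Assumption~\ref{ass:binary} holds with counting measure. Here $J=2^d$,
$\omega=d/\sqrt{2\pi}$ and $h_K(u)=\frac12\sum_i(|u_i|+u_i)$. Cai and
Low~\cite{CaiLow} show that $d^{-1}\sum_i|u_i|$ can be estimated with mean squared
error at most $C/\log d$, uniformly over $u\in\R^d$. The linear part can be
estimated with error $\sqrt d$.

(ii) We have $h_K(u)\ge(1-1/(2d^2))|u|$, which gives the bound on $\omega$. The
function $h_K(u)-|u|$ is $1/d$-Lipschitz, because the maximizer is the net point
nearest to $u/|u|$. Its plug-in estimator therefore has error at most $1$.

The statistic $Q=|U|^2-d$ has mean $|u|^2$ and variance $2d+4|u|^2$. Also,
\[
  \bigl(\sqrt{Q_+}-|u|\bigr)^2\le
  \min\bigl\{\,\bigl|Q-|u|^2\bigr|,\ (Q-|u|^2)^2/|u|^2\bigr\}.
\]
Use the first bound when $|u|^2\le\sqrt d$ and the second otherwise. It follows that
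$\sqrt{Q_+}$ estimates $|u|$ with error at most $Cd^{1/4}$. \qed

\subsection{Proof of Corollary~\ref{cor:policy}}
\label{proof:policy}

The vector $\xi$ is bounded, so $P_{n,u}$ is a probability measure for large $n$.
The conditional mean $\E[\xi\mid W,A]$ does not depend on $A$. Hence $P_{n,u}$ has
the same propensity score as $P_0$, and the scores remain unbiased under $P_{n,u}$.
With $a_j=\E[\xi\,\Gamma_{\pi_j(W)}]$, we obtain, for large $n$,
\[
  \sqrt n\bigl(\tau(P_{n,u})-\tau_0\bigr)=\max_{j\in J_0}\langle a_j,u\rangle=h_K(u),
  \qquad \Sigma_{jk}=\langle a_j,a_k\rangle .
\]

(i) The submodel is differentiable in quadratic mean, with identity information.
Let $T_n=\arctan\sqrt n(L_n-\tau_0)$. Pass to a subsequence along which $T_n$ and
the normalized sample mean of $\xi$ converge jointly under $P_0$. By Le Cam's third
lemma, $T_n$ then converges in distribution under every $u$. The asymptotic
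representation theorem~\cite[Theorem~7.10]{vdV} states that these limits are the
laws of one randomized statistic of $U\sim N(u,I)$.

Let $L$ be its tangent, which may be infinite. By the portmanteau theorem,
$\P_u(L\le h_K(u))\ge1-\alpha$ and $\P_u(L\ge h_K(u)-s)\ge1/2$ for all $u$. The
proofs of Theorems~\ref{thm:main} and~\ref{thm:binary} allow infinite values of $L$,
and they give the two claims.

(ii) By contiguity and Le Cam's third lemma, the following hold under $P_{n,u}$. The
set $\widehat J_n$ equals $J_0$ with probability tending to one, the sample
covariance is consistent, and $\sqrt n(\bar X_{n,j}-\tau_0)_{j\in J_0}$ converges to
$N(Vu,\Sigma)$.

The variable defining $c_\alpha$ is a positively homogeneous function of a standard
Gaussian vector, and it is positive with probability at least $1/2$. Conditioning on
the direction of that vector shows that its distribution function is continuous and
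strictly increasing on $(0,\infty)$. The estimated quantile is therefore consistent.
The proof of Proposition~\ref{prop:ridge} now passes to the limit, for any
$s>\sqrt2\,\omega+2\sigma\sqrt{\log(1/\alpha)}$. \qed

\end{document}
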